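\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Lower Bounds for Rayleigh--Ritz Methods with Arbitrary Reduced Spaces in Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study whether Rayleigh--Ritz approximations of $L^{-s}\bb$, with $L$ symmetric positive definite and $0<s<1$, can be improved by using a reduced space which is not a rational Krylov space. We prove that, for a given $\bb$, every subspace is dominated by a rational Krylov space of no larger dimension with poles in $[-\infty,0]$: its Galerkin energy error for $(tI+L)^{-1}\bb$ is no larger for all $t\ge0$ at once. For the output $\bb^TL^{-s}\bb$, the best subspace, the best rational Krylov space and the best rational Stieltjes approximation from below have exactly the same error.

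We also determine the worst-case norm error of the best $k$-dimensional space, up to factors depending only on $s$, for every $k$ and every bound $\kappa$ on the condition number. The space may depend on $L$, $\bb$ and $s$. For $\kappa\ge2$, it follows that no choice of spaces improves the worst-case error of the Danczul--Hofreither method with best-approximation poles by more than such a factor. For $\kappa=\infty$, the factor is at most $8+o(1)$ as $k\to\infty$. Finally, for the Dirichlet Laplacian on any bounded domain, we construct one right-hand side for which Rayleigh--Ritz extraction cannot beat $\exp(-2\pi\sqrt{sk})$ by more than a power of $k$.
\end{abstract}

\section{Introduction}

Many solvers for spectral fractional diffusion replace the vector $L^{-s}\bb$ by $r(L)\bb$, where $L$ is a discretized diffusion operator and $r$ is a rational function \cite{H20}. Reduced basis methods \cite{BGZ,DS} instead compress $L$ to a small subspace and evaluate the fractional power there, a step known as Rayleigh--Ritz extraction. Danczul and Hofreither \cite{DH} showed that this is a rational Krylov method whenever the subspace is spanned by solutions of shifted problems. They proved geometric convergence for Zolotar\"ev poles and proposed the poles of the best uniform rational approximation (BURA) of $z^{-s}$. The latter give an error of order $\exp(-2\pi\sqrt{sk})$, uniformly in the mesh, and performed best in their experiments.

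Further upper bounds for rational Krylov methods with Stieltjes functions can be found in \cite{BR,MR,DHS}. On the scalar side, the geometric rate of the BURA on a fixed interval is due to Gonchar \cite{Gonchar} and its precise error on an unbounded interval to Stahl \cite{Stahl}; explicit bounds for rational interpolants are given in \cite{BBL}. The recent results \cite{Schweitzer,CP} compare the Lanczos approximation with the best vector in the same Krylov space.

None of these results limits what can be achieved with other subspaces. Reduced spaces are also built from eigenvectors, from solutions for several exponents, or by proper orthogonal decomposition. The extracted vector is then in general not of the form $r(L)\bb$ with $r$ of low degree. Kolmogorov widths do not give the right barrier either, since on a fixed spectral interval the widths of $\{L^{-s}\bb:0<s<1\}$ decay faster than any geometric sequence (Remark~\ref{rem:width}). The closest results known to us which single out rational Krylov spaces are the interpolation conditions of $\mathcal H_2$-optimal model reduction \cite{ML,GAB} and their counterpart for symmetric Lyapunov equations \cite{BB}. These are stationarity conditions for one particular error functional, and they provide no convergence rates.

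In this paper we show that leaving the class of rational Krylov spaces gains little or nothing as long as Rayleigh--Ritz extraction is used. For the energy errors of the shifted problems and for the output $\bb^TL^{-s}\bb$ it gains nothing, for each individual pair $(L,\bb)$. For the norm of the error, in the worst case over all spectra in a given interval, it gains at most a factor depending on $s$. The main observation is that a subspace of dimension $k$ sees the function $z^{-s}$ only at $k$ Ritz values. We may therefore replace $z^{-s}$ by a rational function which touches it from below at these points. The output error then splits into two nonnegative terms, one of which is a scalar approximation error.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:compare} contains the two exact comparison theorems. In Section~\ref{sec:rates} we determine the worst-case error of the best reduced space and compare it with the method of \cite{DH}. Section~\ref{sec:laplace} treats the Dirichlet Laplacian with a fixed right-hand side, including the model problem used in \cite{DH}.

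\section{The fractional diffusion problem and its reduction}
\label{sec:prelim}

A finite element discretization with stiffness matrix $K$ and mass matrix $M$ leads to powers of $M^{-1}K$. We work in $M$-orthonormal coordinates. Thus $L\in\mathbb R^{n\times n}$ is symmetric positive definite, and the Euclidean norm $\norm{\cdot}$ represents the $L_2$-norm. Given $\bb\ne0$ and orthonormal eigenpairs $(\lambda_j,\bu_j)$ of $L$, let
\[
 \mu:=\sum_{j}(\bb^T\bu_j)^2\,\delta_{\lambda_j}
\]
be the spectral measure, and let $m$ be the number of its atoms.

We approximate $\bu=f(L)\bb$ for a \emph{Stieltjes function}
\[
 f(z)=\int_{[0,\infty)}\frac{d\gamma(t)}{z+t},\qquad \gamma\ge0,\qquad \int\frac{d\gamma(t)}{1+t}<\infty .
\]
The function $z^{-s}$ with $s\in(0,1)$ corresponds to $d\gamma=\pi^{-1}\sin(\pi s)\,t^{-s}dt$. We write $\cP_k$ for the real polynomials of degree at most $k$, and $\cS_k$ for the rational Stieltjes functions
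\begin{equation}\label{eq:Sk}
 r(z)=\sum_{j=1}^{\ell}\frac{c_j}{z+t_j},\qquad 0\le \ell\le k,\quad c_j>0,\quad t_j\ge0\text{ pairwise distinct}.
\end{equation}

Let $\cV\subset\mathbb R^n$ be \emph{any} subspace, and let the columns of $V$ be an orthonormal basis of it. Rayleigh--Ritz extraction yields
\begin{equation}\label{eq:RR}
 \bu_\cV:=Vf(L_\cV)V^T\bb,\qquad L_\cV:=V^TLV .
\end{equation}
The eigenvalues of $L_\cV$ are the \emph{Ritz values}; they lie in the spectral interval of $L$. Besides the norm of $\bu-\bu_\cV$, we consider the \emph{output error}
\[
 J(\cV):=\bb^T(\bu-\bu_\cV).
\]
For $t\ge0$, the Galerkin approximation of $\bw(t):=(tI+L)^{-1}\bb$ is $\bw_\cV(t):=V(tI+L_\cV)^{-1}V^T\bb$. Its squared energy error is
\[
 e_\cV(t):=\norm{\bw(t)-\bw_\cV(t)}_t^2=\min_{\bv\in\cV}\norm{\bw(t)-\bv}_t^2,
 \qquad \norm{\bv}_t^2:=\bv^T(tI+L)\bv .
\]
These quantities are linked by the usual identity for compliant outputs; cf.~\cite{RHP}.

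\begin{lemma}\label{lem:galerkin}
For every subspace $\cV$ we have $e_\cV(t)=\bb^T\bw(t)-\bb^T\bw_\cV(t)$ and
\[
 0\le\int e_\cV(t)\,d\gamma(t)=J(\cV)\le\norm{\bb}\,\norm{\bu-\bu_\cV}.
\]
\end{lemma}
\begin{proof}
Galerkin orthogonality gives $e_\cV(t)=\bw(t)^T(tI+L)(\bw(t)-\bw_\cV(t))$, which is the first claim. Integrate it with respect to $\gamma$ and apply the Cauchy--Schwarz inequality.
\end{proof}

The \emph{rational Krylov space} with poles $-t_1,\dots,-t_k\in[-\infty,0]$ is
\begin{equation}\label{eq:RK}
 \cQ=q(L)^{-1}\cP_{k-1}(L)\,\bb,\qquad q(z)=\prod_{t_j\neq\infty}(z+t_j).
\end{equation}
It has dimension $\min\{k,m\}$, can only grow when a pole is appended, and contains every $\bw(t)$ if $k\ge m$. For finite and distinct $t_j$, it is the \emph{snapshot space} $\operatorname{span}\{\bw(t_1),\dots,\bw(t_k)\}$; see \cite{Guettel,DH}. Note that our $k$ corresponds to $k+1$ in \cite{DH}.

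\section{Comparison of approximation methods}
\label{sec:compare}

\subsection{Rational approximation from below}

Let $D:=\mathbb C\setminus(-\infty,0]$, which $z\mapsto\sqrt z$ maps onto the right half-plane. For $z,\theta>0$, the Green function of $D$ and the harmonic measure at the boundary point $-t$ are
\[
 G(z,\theta)=\ln\left|\frac{\sqrt z+\sqrt\theta}{\sqrt z-\sqrt\theta}\right|,
 \qquad
 d\omega_z(t)=\frac{\sqrt z\,dt}{\pi\sqrt t\,(z+t)} .
\]
Under the probability measure $\omega_z$, the variable $y=\ln(t/z)$ has the even density $(2\pi\cosh(y/2))^{-1}\le\pi^{-1}e^{-|y|/2}$. Hence
\begin{equation}\label{eq:moments}
 \int\ln(t/z)\,d\omega_z(t)=0,\qquad \int\ln^+(t/z)\,d\omega_z(t)\le\frac4\pi .
\end{equation}
If $F$ is bounded and analytic in $D$, is real on $(0,\infty)$, and vanishes at distinct points $\zeta_j>0$, then the Poisson--Jensen inequality reads
\begin{equation}\label{eq:PJ}
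 \ln|F(z)|\le\int\ln|F(-t+i0)|\,d\omega_z(t)-\sum_jG(z,\zeta_j),\qquad z>0 .
\end{equation}
To \emph{nodes} $\theta_1,\dots,\theta_k>0$, not necessarily distinct, we associate the Blaschke product
\[
 B(z):=\prod_{j=1}^k\frac{\sqrt z-\sqrt{\theta_j}}{\sqrt z+\sqrt{\theta_j}} .
\]
It satisfies $|B|\le1$ in $D$ and $|B|=1$ on the cut.

The function $r$ in the next lemma is the classical multipoint Pad\'e approximant with double nodes. The extremal formula \eqref{eq:extremal} and the argument for the upper bound appear in \cite[proof of Theorem~2.1]{BBL}. The lower bound is an inequality of Szeg\H o type.

\begin{lemma}\label{lem:pade}
For every Stieltjes function $f$ and all nodes $\theta_1,\dots,\theta_k>0$ there is $r\in\cS_k$ with
\[
 0\le f(z)-r(z)\le4f(z)B(z)^2\qquad\text{for all }z>0 .
\]
In particular, $r(\theta_j)=f(\theta_j)$. If $f(z)=z^{-s}$, then also $f(z)-r(z)\ge\sin(\pi s)\,z^{-s}B(z)^2$.
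\end{lemma}
\begin{proof}
Put $\chi(z):=\prod_j(z-\theta_j)$. Let $H\subset L_2(\gamma)$ consist of the functions $h(t)=p(t)/\chi(-t)$ with $p\in\cP_{k-1}$. They are $O((1+t)^{-1})$, so all integrals below are finite. Choose an orthonormal basis $(h_j)$ of $H$ with $\int t\,h_ih_j\,d\gamma=t_j\delta_{ij}$, where $t_j\ge0$. Expanding the square gives
\[
 \min_{h\in H}\int\frac{(1-(z+t)h(t))^2}{z+t}\,d\gamma(t)=f(z)-r(z),
 \qquad r(z):=\sum_j\frac{(\int h_j\,d\gamma)^2}{z+t_j}.
\]
Thus $r\in\cS_k$ and $r\le f$. By continuity, it suffices to prove the other bounds when $z$ is not a node. The functions $1-(z+t)h(t)$ are then exactly the functions $R(-t)$ with $R\in\cP_k/\chi$ and $R(z)=1$. Therefore
\begin{equation}\label{eq:extremal}
 f(z)-r(z)=\min\left\{\int\frac{R(-t)^2}{z+t}\,d\gamma(t)\;:\;R\in\cP_k/\chi,\ R(z)=1\right\}.
\end{equation}
The function $R_0:=(B+1/B)/2$ is even in $\sqrt z$ and belongs to $\cP_k/\chi$. It satisfies $|R_0(-t)|\le1$ and $R_0(z)^2\ge1/(4B(z)^2)$. The choice $R=R_0/R_0(z)$ gives the upper bound.

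Now let $f(z)=z^{-s}$, and let $R$ be admissible in \eqref{eq:extremal}. The product $RB$ is bounded and analytic in $D$, so \eqref{eq:PJ} yields $\ln|B(z)|\le\int\ln|R(-t)|\,d\omega_z(t)$. By Jensen's inequality and \eqref{eq:moments},
\[
 \int\frac{R(-t)^2}{z+t}\,d\gamma(t)
 =\sin(\pi s)\,z^{-s}\int R(-t)^2\,(t/z)^{\frac12-s}\,d\omega_z(t)
 \ge\sin(\pi s)\,z^{-s}B(z)^2 .\qedhere
\]
\end{proof}

\subsection{Optimal reduced spaces for a single function}

Our first theorem shows that general reduced spaces, rational Krylov spaces and direct rational approximation from below all have the same optimal output error.

\begin{theorem}\label{thm:value}
For every Stieltjes function $f$, all $L$ and $\bb$, and every $k\ge1$,
\begin{equation}\label{eq:value}
 \min_{\dim\cV\le k}J(\cV)=\min_{\cQ}J(\cQ)=\min_{\substack{r\in\cS_k\\ r\le f\text{ on }(0,\infty)}}\bb^T\big(f(L)-r(L)\big)\bb ,
\end{equation}
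where $\cQ$ runs through the spaces spanned by at most $k$ vectors $\bw(t_j)$ with $t_j\in[0,\infty)$. If $f(z)=z^{-s}$ and $k\le m$, then every minimizing subspace $\cV$ is a rational Krylov space with $k$ distinct poles in $(-\infty,0]$, and $\bu_\cV=r(L)\bb$ for a minimizer $r$ of the last problem.
\end{theorem}
\begin{proof}
Let $\dim\cV\le k$. Take $k$ nodes in the spectral interval which include all Ritz values of $\cV$. Let $r$ be given by Lemma~\ref{lem:pade} and written as in \eqref{eq:Sk}. Then $f(L_\cV)=r(L_\cV)$, and Lemma~\ref{lem:galerkin} applied to $r$ gives
\begin{equation}\label{eq:split}
 J(\cV)=\bb^Tf(L)\bb-\bb^TVr(L_\cV)V^T\bb=\int(f-r)\,d\mu+\sum_jc_j\,e_\cV(t_j)\ge\int(f-r)\,d\mu .
\end{equation}
Conversely, let $r\in\cS_k$ be any function with $r\le f$. Let $\cQ$ be the span of the corresponding vectors $\bw(t_j)$, with orthonormal basis $Q$. Since $\bw_\cQ(t_j)=\bw(t_j)$, we have $Qr(L_\cQ)Q^T\bb=r(L)\bb$, and so
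\begin{equation}\label{eq:errQ}
 \bu-\bu_\cQ=\big[(f-r)(L)-Q\,(f-r)(L_\cQ)\,Q^T\big]\bb .
\end{equation}
Both matrices in the bracket are positive semidefinite, whence
\begin{equation}\label{eq:upperJ}
 J(\cQ)\le\int(f-r)\,d\mu .
\end{equation}
The first minimum in \eqref{eq:value} exists by compactness. By \eqref{eq:split} and \eqref{eq:upperJ}, the other two exist and have the same value.

Let $\cV$ be a minimizer for $f(z)=z^{-s}$, and construct $r$ and $\cQ$ from it as above. Equality holds in \eqref{eq:split} and \eqref{eq:upperJ}. Hence $e_\cV(t_j)=0$ for all $j$, so that $\cQ\subset\cV$, and $r$ and $\cQ$ are minimizers. Suppose that $\dim\cQ<k\le m$. Then some $\bw(t)$ lies outside $\cQ$. Adding it to $\cQ$ increases $e_\cQ$ nowhere and decreases it near $t$. As $\gamma$ has a positive density, $J$ decreases, which is a contradiction. Thus $\cV=\cQ$ has dimension $k$, and $\bu_\cV=Vr(L_\cV)V^T\bb=r(L)\bb$.
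\end{proof}

For $f(z)=z^{-s}$ and $\dim\cV\le k$, formula \eqref{eq:split} and Lemma~\ref{lem:pade} give
\begin{equation}\label{eq:key}
 \norm{\bb}\,\norm{\bu-\bu_\cV}\ \ge\ J(\cV)\ \ge\ \sin(\pi s)\int\lambda^{-s}B(\lambda)^2\,d\mu(\lambda),
\end{equation}
where the $k$ nodes of $B$ depend on $\cV$ and lie in the spectral interval. All lower bounds in Sections~\ref{sec:rates} and~\ref{sec:laplace} come from this inequality.

\subsection{Domination by rational Krylov spaces}

The poles in Theorem~\ref{thm:value} depend on $f$, whereas a reduced basis is usually meant to serve many parameters. One might expect a general subspace to offer a better compromise between them. In the energy norm this never happens. The proof uses a maximal contact argument of the kind familiar from Chebyshev systems \cite{KS}.

\begin{theorem}\label{thm:dom}
Let $L$ and $\bb$ be given. For every subspace $\cV$ with $\dim\cV\le k$ there is a rational Krylov space $\cQ$ with $k$ poles in $[-\infty,0]$, not necessarily distinct, such that
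\[
 e_\cQ(t)\le e_\cV(t)\qquad\text{for all }t\ge0 .
\]
In particular, $J(\cQ)\le J(\cV)$ holds for all Stieltjes functions $f$ simultaneously.
\end{theorem}
\begin{proof}
We may assume $k<m$. Put $g(t):=\bb^T\bw(t)=\int(t+\lambda)^{-1}d\mu(\lambda)$ and $g_\cV(t):=\bb^T\bw_\cV(t)$, so that $e_\cV=g-g_\cV$. The set
\[
 \mathcal C:=\{\rho\in\cS_k:\ g_\cV\le\rho\le g\text{ on }(0,\infty)\}
\]
contains $g_\cV$. Letting $t\to\infty$ shows that the residues of any $\rho\in\mathcal C$ sum to at most $\norm{\bb}^2$. Hence every sequence in $\mathcal C$ has a subsequence which converges pointwise on $(0,\infty)$ to an element of $\mathcal C$; terms whose pole tends to $-\infty$ disappear in the limit. By dominated convergence, some $\rho\in\mathcal C$ maximizes $\int_0^1\rho\,dt$.

If $\rho=0$, then $g_\cV=0$ and any $\cQ$ will do. Otherwise write $\rho=p/\chi$ in lowest terms, with $\chi$ monic of degree $\ell$, $1\le\ell\le k$. The zeros of $\chi$ are simple, and they are negative because $\rho\le g(0)$. We will show that $\rho=g_\cQ$ for a rational Krylov space $\cQ$ with $\ell$ poles in $[-\infty,0]$. Then $e_\cQ=g-\rho\le e_\cV$, and appending $k-\ell$ poles completes the proof.

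Since $\ell<m$, the rational function $g-\rho\ge0$ does not vanish identically. Let $\psi$ be the monic polynomial formed from its zeros in $[0,\infty)$, with multiplicities. The positive zeros have even multiplicity, so $\psi\ge0$ on $[0,\infty)$. The quotient $(g-\rho)/\psi$ is rational and positive on $[0,\infty)$. Thus there are an integer $N$ and constants $c,C>0$ with
\begin{equation}\label{eq:contact}
 \frac{c\,\psi(t)}{(1+t)^{N+1}}\le g(t)-\rho(t)\le\frac{C\,\psi(t)}{(1+t)^{N+1}},\qquad t\ge0 .
\end{equation}
We have $\deg\psi\le N$, because $g-\rho=O(1/t)$ at infinity.

\emph{Step 1: $N\ge2\ell$.} Suppose $N\le2\ell-1$. The linear map $(p_1,\chi_1)\mapsto p_1\chi-p\chi_1$ from $\cP_{\ell-1}\times\cP_{\ell-1}$ to $\cP_{2\ell-1}$ is injective, since $p$ and $\chi$ are coprime. It is therefore onto, and we can solve $p_1\chi-p\chi_1=\psi$. For small $\eta>0$, the function $\rho_\eta:=(p+\eta p_1)/(\chi+\eta\chi_1)$ still has $\ell$ simple negative poles with positive residues, so it lies in $\cS_k$. Moreover, \eqref{eq:contact} shows that for small $\eta$
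\[
 0\le\rho_\eta-\rho=\frac{\eta\,\psi}{\chi\,(\chi+\eta\chi_1)}\le\frac{C'\eta\,\psi}{(1+t)^{2\ell}}\le g-\rho\qquad\text{on }[0,\infty).
\]
Thus $\rho_\eta\in\mathcal C$ has a larger integral than $\rho$, which is a contradiction.

\emph{Step 2: $N=2\ell$, and $\psi$ is a square.} By \eqref{eq:contact}, the rational function $F:=\chi^2(g-\rho)/\psi$ behaves like a positive multiple of $t^{2\ell-N-1}$ as $t\to\infty$. It tends to zero by Step~1. Its poles are simple and are among those of $g$, so its partial fraction expansion is
\[
 F(t)=\int\frac{\chi(-\lambda)^2}{\psi(-\lambda)}\,\frac{d\mu(\lambda)}{t+\lambda}.
\]
Here $\psi(-\lambda)$ has the sign $(-1)^{\deg\psi}$, and $\chi(-\lambda)\neq0$ for some atom $\lambda$ because $\ell<m$. Hence $tF(t)$ tends to a nonzero limit of sign $(-1)^{\deg\psi}$. It follows that $N=2\ell$ and that $\deg\psi$ is even. The multiplicity of $\psi$ at $0$ is then even as well. We can thus write $\psi(t)=q(-t)^2$, with $q$ as in \eqref{eq:RK} for suitable $t_1,\dots,t_\ell\in[0,\infty]$. Let $\cQ:=q(L)^{-1}\cP_{\ell-1}(L)\bb$.

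\emph{Step 3: $\rho=g_\cQ$.} For $t\ge0$, the polynomial $q(z)-q(-t)(1-z)^\ell/(1+t)^\ell$ in $z$ lies in $\cP_\ell$ and is divisible by $z+t$. Consequently
\[
 \bw(t)-\frac{q(-t)}{(1+t)^{\ell}}\,(I-L)^{\ell}q(L)^{-1}\bw(t)\in\cQ ,
\]
and $0\le e_\cQ(t)\le C''\psi(t)(1+t)^{-2\ell-1}$. Together with \eqref{eq:contact}, this bounds the modulus of $g_\cQ-\rho=(g-\rho)-e_\cQ$ by a constant times $\psi(t)(1+t)^{-2\ell-1}$. The polynomial
\[
 P(t):=\chi(t)\det(tI+L_\cQ)\,\big(g_\cQ(t)-\rho(t)\big)
\]
is therefore $O(\psi(t)/(1+t))$ on $[0,\infty)$. It is divisible by $\psi$ and has smaller degree than $\psi$, so $P=0$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:dom}, for any parameter set $\Xi\subset[0,\infty)$ the width $\inf_{\dim\cV\le k}\sup_{t\in\Xi}e_\cV(t)^{1/2}$ is unchanged if only rational Krylov spaces are admitted. The same holds for weighted and averaged errors. For a general compact set in a Hilbert space, by contrast, restricting to spaces spanned by elements of the set can cost a factor of order $k$ \cite{Binev}. Note that our statement concerns the parameter-dependent norm $\norm{\cdot}_t$ and one right-hand side.
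\end{remark}

\section{Worst-case convergence rates}
\label{sec:rates}

From now on $f(z)=z^{-s}$ with $s\in(0,1)$. After scaling, the spectrum of $L$ lies in $[1,\kappa]$, where $1<\kappa\le\infty$ and $\kappa=\infty$ means that there is no upper bound. For the interval $[\lambda_1,\kappa\lambda_1]$, all errors are multiplied by $\lambda_1^{-s}$. We are interested in
\[
 W_k(s,\kappa):=\sup_{L,\bb}\ \min_{\dim\cV\le k}\norm{L^{-s}\bb-\bu_\cV}.
\]
The supremum runs over all such symmetric matrices, of any size, and all unit vectors $\bb$. The space is thus chosen with full knowledge of $L$, $\bb$ and $s$.

Let $\mathsf K$ be the complete elliptic integral of the first kind as a function of the modulus. For $1<\tau<\infty$ put
\[
 \alpha(\tau):=\pi\,\frac{\mathsf K(\sqrt{1/\tau})}{\mathsf K(\sqrt{1-1/\tau})} .
\]
This is the modulus of the ring domain $D\setminus[1,\tau]$. We use two classical facts. First, the Green equilibrium measure of $[1,\tau]$ in $D$ is a probability measure $\nu_\tau$ on $[1,\tau]$ with
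\begin{equation}\label{eq:equil}
 \int G(z,\theta)\,d\nu_\tau(z)\le\alpha(\tau)\quad\text{for }\theta>0,\qquad\text{with equality for }\theta\in[1,\tau];
\end{equation}
see \cite[Section~II.5]{ST}. It is unique and hence invariant under $z\mapsto\tau/z$, so that $\int\ln z\,d\nu_\tau=\frac12\ln\tau$. Second, $\alpha$ is decreasing, and the estimates for the Gr\"otzsch ring \cite[Section~II.2]{LV} give
\begin{equation}\label{eq:groetzsch}
 \ln\tau\le\frac{\pi^2}{\alpha(\tau)}\le\ln(16\tau),\qquad \ln(16\tau)-\frac{\pi^2}{\alpha(\tau)}\to0\quad(\tau\to\infty).
\end{equation}

Our rates are expressed through the quantity
\[
 Z_k(\sigma,\kappa):=\sup\big\{\tau^{-\sigma/2}e^{-2k\alpha(\tau)}:\ 1<\tau\le\kappa,\ \tau<\infty\big\},\qquad\sigma>0 .
\]
For finite $\kappa$ it lies between $\kappa^{-\sigma/2}e^{-2k\alpha(\kappa)}$ and $e^{-2k\alpha(\kappa)}$. The function $\sigma y/2+2k\pi^2/y$ has its minimum $2\pi\sqrt{\sigma k}$ at $y=2\pi\sqrt{k/\sigma}$. Using this with $y=\ln\tau$ and $y=\ln(16\tau)$, we obtain from \eqref{eq:groetzsch}
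\begin{equation}\label{eq:Zinf}
 1\le e^{2\pi\sqrt{\sigma k}}Z_k(\sigma,\infty)\le4^\sigma,\qquad
 \lim_{k\to\infty}e^{2\pi\sqrt{\sigma k}}Z_k(\sigma,\infty)=4^\sigma .
\end{equation}

Weighted Blaschke products are a standard tool in rational approximation; see \cite{Newman,Andersson}. We need an estimate which is uniform in both $k$ and $\kappa$. Its proof adapts the idea of counting oscillations which underlies the Totik--Widom bound for Chebyshev polynomials in \cite{CSZ}.

\begin{lemma}\label{lem:blaschke}
For $\sigma>0$, $k\ge1$ and $1<\kappa\le\infty$ there are $k$ nodes such that
\[
 z^{-\sigma}B(z)^2\le6\cdot4^\sigma Z_k(\sigma,\kappa)\qquad\text{for all finite }z\in[1,\kappa].
\]
\end{lemma}
\begin{proof}
If $\kappa=\infty$, we use the nodes for a finite $\kappa'>1$ with $(\kappa')^{-\sigma}\le Z_k(\sigma,\infty)$, together with $|B|\le1$. So let $\kappa<\infty$. Moving a node from outside $[1,\kappa]$ to the nearest endpoint does not increase $|B|$ on $[1,\kappa]$. Hence $\max_{[1,\kappa]}z^{-\sigma/2}|B(z)|$ attains its minimum $\delta>0$ over all positive nodes at some
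\[
 1=:\theta_0\le\theta_1\le\dots\le\theta_k\le\theta_{k+1}:=\kappa .
\]

We claim that each interval $[\theta_j,\theta_{j+1}]$, $0\le j\le k$, contains a point where $z^{-\sigma/2}|B(z)|=\delta$. Suppose that the $j$th does not. In the variables $x=\ln z$ and $x_i=\ln\theta_i$, the factors of $B$ are $\tanh((x-x_i)/4)$. If $j=0$, move $x_1$ slightly to the right. If $j=k$, move $x_k$ slightly to the left. Otherwise move $x_j$ and $x_{j+1}$ slightly apart, keeping their sum fixed, and observe that
\[
 \tanh\frac{x-x_j}4\,\tanh\frac{x-x_{j+1}}4
 =\frac{\cosh\frac{2x-x_j-x_{j+1}}4-\cosh\frac{x_{j+1}-x_j}4}{\cosh\frac{2x-x_j-x_{j+1}}4+\cosh\frac{x_{j+1}-x_j}4}.
\]
In each case $|B|$ decreases strictly on a fixed compact neighborhood of the set of maximum points. Elsewhere $z^{-\sigma/2}|B|$ stays below $\delta$ if the move is small. This contradicts minimality and proves the claim.

The nodes are therefore simple and separate $k+1$ maximum points. At these points, the function $T(z):=z^{-\sigma/2}B(z)/\delta$ takes the values $\pm1$ alternately. Let $\tau\in(1,\kappa]$ be the largest of them. From $|B(\tau)|\le1$ we get $\delta^2\le\tau^{-\sigma}$.

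For each $c\in(-1,1)$, the function $T-c$ has $k$ distinct zeros in $[1,\tau]$. Inequality \eqref{eq:PJ} applies to it. Indeed, $T-c$ becomes bounded after multiplication by $(\sqrt z/(1+\sqrt z))^\sigma$, and the logarithm of the modulus of this factor is the Poisson integral of its boundary values. Integrating \eqref{eq:PJ} against $\nu_\tau$ and using \eqref{eq:equil}, we find
\[
 k\alpha(\tau)+\int\ln|T(z)-c|\,d\nu_\tau(z)\le\iint\ln|T(-t+i0)-c|\,d\omega_z(t)\,d\nu_\tau(z).
\]
Now average over $c$ with the density $(\pi\sqrt{1-c^2})^{-1}$. The positive parts of the integrands are integrable, so the order of integration may be changed. The average of $\ln(2|w-c|)$ is $\ln|w+\sqrt{w^2-1}|$. It vanishes for $w\in[-1,1]$ and is at most $\operatorname{arsinh}|w|$ for all $w\in\mathbb C$. Since $|T|\le1$ on $[1,\tau]$ and $|T(-t+i0)|=t^{-\sigma/2}/\delta$, this gives
\[
 k\alpha(\tau)\le\iint\operatorname{arsinh}\big(t^{-\sigma/2}/\delta\big)\,d\omega_z(t)\,d\nu_\tau(z).
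\]
For $z\in[1,\tau]$ we have $\delta^2t^\sigma\le(t/z)^\sigma$, and hence
\[
 \operatorname{arsinh}\frac{t^{-\sigma/2}}\delta
 =\ln\frac{t^{-\sigma/2}}\delta+\ln\big(1+\sqrt{1+\delta^2t^\sigma}\big)
 \le\ln\frac{t^{-\sigma/2}}\delta+\ln(1+\sqrt2)+\frac\sigma2\ln^+\frac tz .
\]
By \eqref{eq:moments},
\[
 k\alpha(\tau)\le-\ln\delta-\frac\sigma4\ln\tau+\ln(1+\sqrt2)+\frac{2\sigma}\pi .
\]
The assertion follows because $(1+\sqrt2)^2<6$ and $e^{4/\pi}<4$.
\end{proof}

We can now determine $W_k$ up to factors which depend only on $s$.

\begin{theorem}\label{thm:rate}
For all $s\in(0,1)$, $k\ge1$ and $1<\kappa\le\infty$,
\[
 \sin(\pi s)\,Z_k(s,\kappa)\le W_k(s,\kappa)\le24\cdot4^s\,Z_k(s,\kappa).
\]
The upper bound is achieved by a rational Krylov space whose poles lie in $(-\infty,0]$ and depend only on $s$, $k$ and $\kappa$. In particular, $W_k(s,\infty)\ge\sin(\pi s)\,e^{-2\pi\sqrt{sk}}$ for all $k$, and $W_k(s,\kappa)^{1/k}\to e^{-2\alpha(\kappa)}$ as $k\to\infty$ for finite $\kappa$.
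\end{theorem}
\begin{proof}
Fix a finite $\tau\in(1,\kappa]$. Since $\ln|B(z)|=-\sum_jG(z,\theta_j)$, Jensen's inequality and \eqref{eq:equil} give, for any $k$ nodes,
\[
 \int z^{-s}B(z)^2\,d\nu_\tau(z)\ge\tau^{-s/2}e^{-2k\alpha(\tau)} .
\]
Choose finitely supported probability measures $\mu_n$ on $[1,\tau]$ which converge weakly to $\nu_\tau$. Each $\mu_n$ is the spectral measure of a diagonal matrix with spectrum in $[1,\tau]$ and a unit vector. The functions $z^{-s}B(z)^2$ with nodes in $[1,\tau]$ form a compact subset of $C[1,\tau]$. Their integrals against $\mu_n$ therefore converge uniformly in the nodes. Now \eqref{eq:key} yields $W_k(s,\kappa)\ge\sin(\pi s)\tau^{-s/2}e^{-2k\alpha(\tau)}$, and we take the supremum over $\tau$.

For the upper bound, use the nodes of Lemma~\ref{lem:blaschke} with $\sigma=s$ in Lemma~\ref{lem:pade}. This gives $r\in\cS_k$ with
\begin{equation}\label{eq:onesided}
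 0\le f-r\le24\cdot4^sZ_k(s,\kappa)\qquad\text{on }[1,\kappa].
\end{equation}
The two positive semidefinite matrices in \eqref{eq:errQ} then have norm at most $24\cdot4^sZ_k(s,\kappa)$, and so does their difference. The last two statements follow from the estimates for $Z_k$ given above.
\end{proof}

Let $E_k(s,\kappa)$ be the error of the best uniform rational approximation of type $(k,k)$ to $z^{-s}$ on $[1,\kappa]$. The method proposed in \cite[Section~3.4]{DH} uses its poles and a pole at infinity. Its space has dimension at most $k+1$, and by \cite[Theorem~3]{DH} its error is at most $2E_k(s,\kappa)\norm{\bb}$. The next result limits how far this can be improved with any spaces of the same dimension.

\begin{theorem}\label{thm:bura}
There is an absolute constant $C$ such that, for all $s\in(0,1)$, $k\ge1$ and $2\le\kappa\le\infty$,
\[
 W_{k+1}(s,\kappa)\le2E_k(s,\kappa)\le\frac{C}{\sin(\pi s)}\,W_{k+1}(s,\kappa).
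\]
For each fixed $s$, moreover,
\[
 \limsup_{k\to\infty}\frac{2E_k(s,\infty)}{W_{k+1}(s,\infty)}\le8 .
\]
\end{theorem}
\begin{proof}
The first inequality is the bound just quoted. Adding a constant to the function $r$ in \eqref{eq:onesided} shows that $E_k\le48Z_k$. In the supremum defining $Z_k$, a term with $\tau<2$ is at most $\sqrt2$ times the term with $\tau=2$. For $\tau\ge2$ we have $\alpha(\tau)\le\alpha(2)=\pi$. Thus $Z_k\le\sqrt2\,e^{2\pi}Z_{k+1}$, and Theorem~\ref{thm:rate} gives the second inequality.

By the substitution $x=1/z$, the number $E_k(s,\infty)$ is the error of best rational approximation to $x^s$ on $[0,1]$. Stahl's theorem \cite{Stahl} states that
\[
 \lim_{k\to\infty}e^{2\pi\sqrt{sk}}E_k(s,\infty)=4^{1+s}\sin(\pi s).
\]
Since $\sqrt{k+1}-\sqrt k\to0$, Theorem~\ref{thm:rate} and \eqref{eq:Zinf} give $\liminf_ke^{2\pi\sqrt{sk}}W_{k+1}(s,\infty)\ge4^s\sin(\pi s)$.
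\end{proof}

\begin{remark}
The experiments in \cite[Section~5]{DH} have $\kappa\approx2.84\cdot10^4$. The rates are reported there in multiples of the exponent $C^*\approx0.424$ proved for Zolotar\"ev poles, and the BURA-based methods reach between $3.6C^*$ and $3.9C^*$. By Theorem~\ref{thm:rate}, the best worst-case exponent over all reduced spaces is $2\alpha(\kappa)\approx1.515\approx3.57C^*$.
\end{remark}

\begin{remark}\label{rem:width}
The obstruction lies in the extraction \eqref{eq:RR}, and not in the approximation power of the space. Let $\kappa<\infty$ and $\cV=\operatorname{span}\{(\ln L)^j\bb:0\le j<k\}$. Chebyshev interpolation of $e^{-sx}$ on $[0,\ln\kappa]$ gives
\[
 \operatorname{dist}(L^{-s}\bb,\cV)\le\frac2{k!}\Big(\frac{\ln\kappa}4\Big)^k\norm{\bb}\qquad\text{for all }s\in(0,1).
\]
Nevertheless, the worst-case error of $\bu_\cV$ decays at most geometrically, and Theorem~\ref{thm:rate} applies even to spaces which contain the exact solution. Our lower bounds make no statement about other extractions, such as the dual method of \cite{DS}.
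\end{remark}

\section{Results for the Dirichlet Laplacian}
\label{sec:laplace}

The matrices in the proof of Theorem~\ref{thm:rate} depend on $k$. We now show that the root-exponential barrier is also present for a fixed differential operator and a fixed right-hand side.

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $\mathcal L$ the Dirichlet Laplacian $-\Delta$ on $\Omega$, $b\in L_2(\Omega)$ and $u=\mathcal L^{-s}b$. For a finite-dimensional space $\cV\subset H_0^1(\Omega)$, define $L_\cV:\cV\to\cV$ by $(L_\cV v,w)=(\nabla v,\nabla w)$. Let $u_\cV:=L_\cV^{-s}P_\cV b$, where $P_\cV$ is the $L_2$-projection, and let $J(\cV):=(b,u-u_\cV)$. This setting covers every conforming finite element space and all of its subspaces.

Lemma~\ref{lem:galerkin} and the derivation of \eqref{eq:split}--\eqref{eq:key} use only Galerkin orthogonality and the spectral theorem. They remain valid here, with $\mu$ the spectral measure of $b$. It remains to estimate the integral in \eqref{eq:key} for a fixed discrete measure, whose atoms may coincide with nodes.

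\begin{lemma}\label{lem:discrete}
Assume that there are $A\ge2$, $a>0$ and $\beta\ge0$ such that
\begin{equation}\label{eq:dense}
 \mu\big(\{\lambda:\ y\le\sqrt\lambda\le y+A\}\big)\ge a\,y^{-1-2\beta}(\ln y)^{-2}\qquad\text{for all }y\ge A,
\end{equation}
and put $\sigma:=s+\beta$. Then there is $c>0$ such that, for all $k\ge1$ and any $k$ nodes,
\[
 \int\lambda^{-s}B(\lambda)^2\,d\mu(\lambda)\ge c\,k^{-4\sigma-\frac12}\,e^{-2\pi\sqrt{\sigma k}} .
\]
\end{lemma}
\begin{proof}
Put $y_0:=4Ak^2$ and $Y:=\pi\sqrt{k/\sigma}$. Call $y\ge y_0$ \emph{good} if $|y-\sqrt{\theta_j}|\ge2kA$ for all $j$. The other points of $[y_0,\infty)$ have Lebesgue measure at most $y_0$, and hence measure at most $1$ with respect to $dy/y$. So there is a set $S\subset[y_0,y_0e^{Y+1}]$ of good points with $\int_Sdy/y=Y$.

If $y$ is good and $y\le\sqrt\lambda\le y+A$, then $\lambda^{-s}\ge y^{-2s}/4$ and
\[
 |B(\lambda)|\ge\left(\frac{1-1/(2k)}{1+1/(2k)}\right)^k|B(y^2)|\ge\frac14|B(y^2)| .
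\]
For a given $\lambda$, the values of $y$ with $y\le\sqrt\lambda\le y+A$ form an interval of length $A$. Integrating over $y\in S$ and using \eqref{eq:dense}, we obtain
\[
 A\int\lambda^{-s}B(\lambda)^2\,d\mu(\lambda)\ge\frac a{64}\int_S\frac{y^{-2\sigma}B(y^2)^2}{(\ln y)^2}\,\frac{dy}y .
\]
On $S$ we have $(\ln y)^2\le Ck$, with $C$ depending only on $A$ and $\sigma$. With respect to the probability measure $dy/(Yy)$ on $S$, the mean of $\ln y$ is at most $\ln y_0+1+Y/2$. The mean of $\ln B(y^2)^2$ is at least $-k\pi^2/Y$. This follows, as in \cite{Newman}, from $|B|\le1$ and
\[
 \int_0^\infty\ln\left|\frac{y+1}{y-1}\right|\frac{dy}y=\frac{\pi^2}2 .
\]
Jensen's inequality now gives
\[
 \int_Sy^{-2\sigma}B(y^2)^2\,\frac{dy}y\ge Y(ey_0)^{-2\sigma}e^{-\sigma Y-k\pi^2/Y}=Y(ey_0)^{-2\sigma}e^{-2\pi\sqrt{\sigma k}},
\]
which proves the claim.
\end{proof}

The second part of the following theorem concerns the model problem of \cite[Section~5]{DH} before discretization.

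\begin{theorem}\label{thm:laplace}
In both statements, the infimum is taken over all subspaces $\cV\subset H_0^1(\Omega)$ of dimension at most $k$. The constants $c,C>0$ depend on $s$, $\Omega$ and $b$, but not on $k$.
\begin{enumerate}
\item For every bounded domain $\Omega$ there is $b\in L_2(\Omega)$ such that, for all $s\in(0,1)$ and $k\ge1$,
\[
 c\,k^{-5}e^{-2\pi\sqrt{sk}}\le\inf_\cV\norm{u-u_\cV}_{L_2(\Omega)}\le C\,e^{-2\pi\sqrt{sk}} .
\]
\item For $\Omega=(0,1)^2$ and $b=1$ we have, for all $s\in(0,1)$ and $k\ge1$,
\[
 c\,k^{-7}e^{-2\pi\sqrt{(s+1/2)k}}\le\inf_\cV\int_\Omega(u-u_\cV)\,dx\le C\,k^{1/2}e^{-2\pi\sqrt{(s+1/2)k}} .
\]
The lower bound also holds for $\inf_\cV\norm{u-u_\cV}_{L_2(\Omega)}$.
\end{enumerate}
Both upper bounds are achieved by rational Krylov spaces.
\end{theorem}
\begin{proof}
In the first statement, the upper bound follows after scaling from \eqref{eq:errQ}, \eqref{eq:onesided} with $\kappa=\infty$, and \eqref{eq:Zinf}. For the lower bound, fix $\varphi\in C_c^\infty(\Omega)$ with $\norm{\varphi}_{L_2}=1$. There is $A_0\ge1$ such that
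\[
 \norm{(\mathcal L-y^2)(\varphi e^{iyx_1})}_{L_2}=\norm{\Delta\varphi+2iy\,\partial_1\varphi}_{L_2}\le A_0y\qquad\text{for all }y\ge1 .
\]
Hence $\mathcal L$ has an eigenvalue $\lambda$ with $|\lambda-y^2|\le A_0y$, and so $|\sqrt\lambda-y|\le A_0$. The choices $y=3jA_0$, $j\ge2$, give distinct eigenvalues with real orthonormal eigenfunctions $\phi_j$. Set
\[
 b:=\sum_{j\ge2}\frac{\phi_j}{\sqrt j\,\ln j}\in L_2(\Omega).
\]
Let $A:=5A_0$. For $y\ge A$, the interval $[y,y+A]$ contains $[(3j-1)A_0,(3j+1)A_0]$ for some $j$ with $2\le j\le y$. Thus \eqref{eq:dense} holds with $a=1$ and $\beta=0$. Lemma~\ref{lem:discrete} and \eqref{eq:key} give the lower bound, since $4s+\frac12<5$.

On the unit square, the spectral measure of $b=1$ is
\[
 \mu=\sum_{i,j\text{ odd}}\frac{64}{\pi^4i^2j^2}\,\delta_{\pi^2(i^2+j^2)} .
\]
The numbers $\pi\sqrt{i^2+1}$ with $i$ odd start below $2\pi$ and have gaps of at most $2\pi$. The terms with $j=1$ therefore give \eqref{eq:dense} with $A=2\pi$ and $\beta=\frac12$. Both lower bounds follow from Lemma~\ref{lem:discrete} and \eqref{eq:key}, since $\norm{b}_{L_2}=1$ and $4s+\frac52<7$.

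For the upper bound, let $\eta:=1/(4\sqrt k)$ and $\sigma:=s+\frac12-\eta$. The spectrum lies in $[1,\infty)$. Take the nodes of Lemma~\ref{lem:blaschke} for this $\sigma$ and $\kappa=\infty$, the function $r$ of Lemma~\ref{lem:pade}, and its snapshot space $\cQ$. By \eqref{eq:upperJ} and \eqref{eq:Zinf},
\[
 J(\cQ)\le4\int\lambda^{-s}B(\lambda)^2\,d\mu(\lambda)\le24\cdot16^\sigma e^{-2\pi\sqrt{\sigma k}}\int\lambda^{\frac12-\eta}\,d\mu(\lambda).
\]
The last integral is at most a constant times $\sum_{i\ge j}i^{-1-2\eta}j^{-2}=O(1/\eta)=O(\sqrt k)$. Finally, $\sqrt{(s+1/2)k}-\sqrt{\sigma k}\le\eta\sqrt{2k}<1$, which completes the proof.
\end{proof}

\begin{remark}
For $b=1$, Theorem~\ref{thm:laplace} determines the exponent of the optimal output error, but it gives only a lower bound for the $L_2$-error. We do not know whether, for an individual right-hand side with additional regularity, some reduced space can have a substantially smaller $L_2$-error than every rational Krylov space of the same dimension.
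\end{remark}

\end{document}
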